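\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{pr}{Property}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hI}{\hat{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Third-Order Bounds for MMI Decoding of Optimized Codes over Positive Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest code that the maximum mutual information (MMI) decoder can decode with a fixed error probability. The channel has positive transition probabilities, the composition has full support and positive mutual information, and the code may depend on the channel. Let $d=(|\cX|-1)(|\cY|-1)$. For the standard constant composition ensemble, the coefficient of $\log n$ in the normal approximation is at most $1-d/2$. We prove that superposition codes attain a strictly larger coefficient whenever $d\ge2$. Under a maximality condition in the more capable order, they attain the maximum likelihood coefficient $1/2$. This condition holds for $q$-ary symmetric channels with small noise, and for almost every channel with $|\cX|\ge(|\cY|-1)^2+2$.
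\end{abstract}

\section{Introduction}

Oohama \cite{Oo} gave two finite blocklength achievability bounds for a discrete memoryless channel (DMC). One uses a decoder that knows the channel. The other uses Goppa's MMI decoder \cite{Go} and carries an extra factor of order $n^{|\cX||\cY|-1}$, the number of joint types. Both are proved with independent codewords, and both are used to bound the performance of the best code. We ask whether the MMI decoder still suffers a polynomial loss when it is given the best code for it.

The MMI decoder attains the random coding exponent \cite{CK,EF}, as well as the typical random code and expurgated exponents \cite{TM}. These results do not resolve polynomial factors. Yavas and Tan \cite{YT} reduced the polynomial factor in the tail bound for empirical mutual information, in a study of feedback codes. Their codewords are independent, and their loss grows with the alphabet sizes. With maximum likelihood decoding, the third-order term of a positive channel is $\frac12\log n$ \cite{Po,TT,SMG1}.

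We show that independent codewords lose at least $\frac{d-1}{2}\log n-O(\log\log n)$ nats under MMI decoding. For every positive channel with $d\ge2$, a code designed for the channel recovers a positive fraction of this amount. For channels satisfying a condition that we call rigidity, the remaining loss is $O(\log\log n)$.

We use superposition coding \cite{Co}. Lapidoth \cite{La} observed that a component codebook of limited rate removes some joint types from the error analysis. He, Somekh-Baruch \cite{SB}, and Scarlett, Martinez and Guill\'en i F\`abregas \cite{SMG2} used this effect to improve first-order rates under mismatched decoding. We place several component rates within $n^{-1/2+o(1)}$ of their critical values. A wrong codeword can then win only if its empirical channel is nearly more capable \cite{KM} than the true one.

\section{Code Sizes under MMI Decoding}

Let $W$ be a DMC from $\cX$ to $\cY$, and set
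\[
a:=|\cX|,\quad b:=|\cY|,\quad d:=(a-1)(b-1).
\]
Fix an input distribution $P$ and $\ep\in(0,1)$. \emph{Throughout the paper, all entries of $P$ and $W$ are positive and $I_0:=I(P,W)>0$.}

Logarithms are natural and $\|\cdot\|$ is the maximum norm. Distributions are row vectors, $e_x$ is the point mass at $x$, and $V_x$ is row $x$ of a channel $V$. Set $Q:=PW$ and
\begin{align*}
\imath(x,y)&:=\log\frac{W(y|x)}{Q(y)},\\
\sigma^2&:=\sum_xP(x)\,\mathrm{Var}_{W_x}[\imath(x,Y)],\\
A_n&:=nI_0+\sigma\sqrt n\,\Phi^{-1}(\ep),
\end{align*}
where $\Phi$ is the standard normal distribution function. We have $\sigma>0$, since otherwise every row of $W$ would equal $Q$.

Fix types $P_n$ with $\|P_n-P\|=O(1/n)$, and let $T^n_{P_n}$ be the type class. For $\bm x\in T^n_{P_n}$, let $V_{\bm y|\bm x}$ be the conditional type of $\bm y$ given $\bm x$, and put
\[
\hI(\bm x;\bm y):=nI(P_n,V_{\bm y|\bm x}).
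\]
The MMI decoder selects the codeword maximizing $\hI(\bm x;\bm y)$. A tie counts as an error. We compare the largest code sizes with average error probability at most $\ep$ in four settings:
\begin{itemize}
\item $M_{\rm RC}(n)$: MMI decoding, with the error averaged over independent codewords uniform on $T^n_{P_n}$;
\item $M_{\rm MMI}(n)$: MMI decoding of the best code in $T^n_{P_n}$;
\item $M_{\rm ML}(n)$: optimal decoding of the best code in $T^n_{P_n}$;
\item $M^*(n)$: optimal decoding of the best code in $\cX^n$.
\end{itemize}
The following converse bounds are known.

\begin{Th}\label{th:known}
a) $\log M_{\rm ML}(n)\le A_n+\frac12\log n+O(1)$.

b) (Tomamichel and Tan \cite{TT}) If $P$ is the unique capacity achieving distribution, the same bound holds for $\log M^*(n)$.
\end{Th}

Part a) follows from the Berry--Esseen theorem and the bound
\[
\ep\ge\Pr\Bigl\{\sum_{i=1}^n\imath(X_i,Y_i)\le\log M-\gamma\Bigr\}-e^{-\gamma}
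\]
for codes of size $M$ \cite[Lemma 2]{Oo}, with $\gamma=\frac12\log n$.

\section{Main Results}

A channel $V$ from $\cX$ to $\cY$ is \emph{more capable} than $W$ if $I(p,V)\ge I(p,W)$ for all input distributions $p$. Let $[W]$ be the finite set of channels obtained by permuting the output letters of $W$. For a matrix $Z$ with zero row sums, the derivative of $I(p,W+sZ)$ at $s=0$ is
\[
\dot I(p,Z):=\sum_{x,y}p(x)Z(y|x)\log\frac{W(y|x)}{(pW)(y)}.
\]

\begin{df}
The pair $(P,W)$ is \emph{rigid} if both of the following hold.
\begin{itemize}
\item[(i)] If $V$ is more capable than $W$, $PV=Q$ and $I(P,V)=I_0$, then $V\in[W]$.
\item[(ii)] If $Z$ has zero row sums, $\dot I(p,Z)\ge0$ for all $p$, $PZ=0$ and $\dot I(P,Z)=0$, then $Z=0$.
\end{itemize}
\end{df}

\begin{df}
For a list $\bm p=(p_1,\dots,p_L)$ of input distributions, set
\begin{align*}
\Delta_{\bm p}(V):=\max\bigl\{&\|PV-Q\|,\ |I(P,V)-I_0|,\\
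&\max_l\,[I(p_l,W)-I(p_l,V)]\bigr\}.
\end{align*}
Let $N(\delta,\bm p)$ be the least number of balls of radius $\delta$ that cover the set of channels $V$ with $\Delta_{\bm p}(V)\le\delta$.
\end{df}

The next two properties are proved in the Appendix.

\begin{pr}\label{pr:eq}
The pair $(P,W)$ is rigid if and only if there are a finite list $\bm p$ and a constant $C$ such that every channel $V$ satisfies
\begin{equation}
\min_{W'\in[W]}\|V-W'\|\le C\Delta_{\bm p}(V).\label{eq:rigid}
\end{equation}
\end{pr}

\begin{pr}\label{pr:ex}
a) Let $\cX=\cY$, $K\ge1$ and $\alpha>0$. There is $w_0=w_0(a,K,\alpha)>0$ such that $(P,W)$ is rigid whenever $\min_xP(x)\ge\alpha$ and all off-diagonal entries of $W$ lie in $[w/K,w]$ for some $0<w\le w_0$.

b) If $a\ge(b-1)^2+2$, then for each $P$ the pair $(P,W)$ is rigid for Lebesgue almost every $W$.
\end{pr}

Our theorems rest on three propositions.

\begin{pro}\label{pro:ach}
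Fix $L\ge1$ and let $\delta_n:=n^{-1/2}\log^3n$. Uniformly over lists $\bm p$ of length $L$,
\begin{align*}
\log M_{\rm MMI}(n)\ge{}&A_n+\tfrac12\log n\\
&-\log N(\delta_n,\bm p)-O(\log\log n).
\end{align*}
\end{pro}

\begin{pro}\label{pro:rc}
We have
\[
\log M_{\rm RC}(n)\le A_n+\bigl(1-\tfrac d2\bigr)\log n+O(\log\log n).
\]
This also holds under any other rule for ties.
\end{pro}

\begin{pro}\label{pro:cov}
Let $d\ge2$ and set
\[
g:=\begin{cases}
(a-2)/4,&a\ge3,\ b\ge3,\\
(a-2)/8,&a\ge3,\ b=2,\\
1/8,&a=2,\ b\ge3.
\end{cases}
\]
For each small $\delta>0$ there is a list $\bm p$ of length $2a$ with
\[
N(\delta,\bm p)=O\bigl(\delta^{-(d-1)+2g}\log(1/\delta)\bigr).
\]
\end{pro}

The first theorem determines the third-order term of the MMI decoder for rigid pairs. The second shows that independent codewords are suboptimal for this decoder whenever $d\ge2$.

\begin{Th}\label{th:rigid}
If $(P,W)$ is rigid, then
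\begin{align*}
\log M_{\rm MMI}(n)&=A_n+\tfrac12\log n+O(\log\log n)\\
&=\log M_{\rm ML}(n)+O(\log\log n).
\end{align*}
\end{Th}

\begin{Th}\label{th:all}
For every pair $(P,W)$ with $d\ge2$,
\[
\log M_{\rm MMI}(n)\ge A_n+\bigl(1-\tfrac d2+g\bigr)\log n-O(\log\log n).
\]
In particular $M_{\rm MMI}(n)\ge n^{g-o(1)}M_{\rm RC}(n)$, where $g\ge1/8$.
\end{Th}

\begin{co}\label{co:low}
Fix $q\ge3$ and $K\ge1$. Let $W$ be a $q\times q$ channel with off-diagonal entries in $[w/K,w]$, where $w>0$ is sufficiently small in terms of $q$ and $K$. Let $P$ achieve its capacity. Then
\begin{align*}
\log M^*(n)-\log M_{\rm MMI}(n)&=O(\log\log n),\\
\log M^*(n)-\log M_{\rm RC}(n)&\ge\tfrac{q(q-2)}2\log n-O(\log\log n).
\end{align*}
\end{co}

The codes in these results depend on $W$, and only the decoder is universal. Not every pair is rigid. For example, (ii) fails if two columns of $W$ are proportional, since moving mass between them gives $\dot I\equiv0$. For nonrigid pairs we do not determine the coefficient of $\log n$. We also do not know whether a $\log\log n$ loss is necessary in Theorem \ref{th:rigid}.

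\section{Proofs of the Results}

We take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$. We often use the fact that entropy has modulus of continuity $O(s\log(1/s))$.

Fix $\bm y$ in which each letter $y$ occurs at least $nQ(y)/2$ times. The \emph{table} of $\bm x\in T^n_{P_n}$ is the matrix $k=(k_{xy})$ of joint counts of $(\bm x,\bm y)$. Its margins $k_{x\cdot}$ and $k_{\cdot y}$ are fixed, so we use the $d$ entries outside the last row and column as coordinates. The function
\[
\hI(k)=\sum_{x,y}k_{xy}\log\frac{nk_{xy}}{k_{x\cdot}k_{\cdot y}}
\]
is convex on real tables and vanishes at $k^0=(k_{x\cdot}k_{\cdot y}/n)$. The next lemma counts types near a level set, in the spirit of the source coding analysis of Kosut and Sankar \cite{KS}.

\begin{lm}\label{lm:types}
a) For a uniform element of $T^n_{P_n}$, a table with positive entries has probability
\[
\Theta(1)\,n^{-d/2}e^{-\hI(k)}\prod_{x,y}(k_{xy}/n)^{-1/2}.
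\]

b) At a positive real table with $\hI(k)\ge nI_0/2$, some partial derivative of $\hI$ has modulus at least $I_0/(2d)$.

c) For $s\ge nI_0/2$ and $r\ge1$, a cube of side $r$ contains $O(r^{d-1})$ positive integer tables with $s\le\hI(k)<s+1$.
\end{lm}

{\it Proof:} The probability in a) equals
\[
\frac{\prod_xk_{x\cdot}!\,\prod_yk_{\cdot y}!}{n!\,\prod_{x,y}k_{xy}!},
\]
and Stirling's formula applies. Convexity gives $\langle\nabla\hI(k),k-k^0\rangle\ge\hI(k)$, which proves b) because $\|k-k^0\|\le n$. For c), classify the tables by a coordinate supplied by b) and by the sign of that derivative. By convexity, each line in that coordinate direction contains at most $1+2d/I_0$ tables of the class. \done

\medskip
We begin with the code for Proposition \ref{pro:ach}. Write $N:=N(\delta_n,\bm p)$ and $\Delta:=\Delta_{\bm p}$. Note that $1\le N\le n^{ab}$.

\noindent\underline{Prefix:}
Let $m_0:=\lceil2\log\log n/\min_{x,y}W(y|x)\rceil$ and $m:=am_0$. Every codeword starts with the same word $\bm z$ of length $m$, which contains each input letter $m_0$ times. The other $n':=n-m$ positions form the \emph{body}. It must have type
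\[
P'(x):=(nP_n(x)-m_0)/n'=P(x)+O(m/n).
\]
Let $T$ be this type class, and let $\omega:=(P')^{n'}(T)$. Then $\omega\ge(n+1)^{-a}$ \cite{CK}.

Let $\mathcal G$ be the set of outputs for which every pair $(x,y)$ occurs in the prefix. The channel output $\bm Y$ satisfies
\begin{equation}
\Pr\{\bm Y\notin\mathcal G\}\le ab/\log^2n.\label{eq:G}
\end{equation}
The prefix serves to cancel the product in Lemma \ref{lm:types} a).

\begin{lm}\label{lm:count}
Let $\tilde{\bm X}$ consist of $\bm z$ followed by a uniform element of $T$. For $\bm y\in\mathcal G$ and $s\ge nI_0/2$,
\[
\Pr\{\hI(\tilde{\bm X};\bm y)\ge s,\ \Delta(V_{\bm y|\tilde{\bm X}})\le\delta_n\}
\le\frac{e^{O(m)}N}{\sqrt n}\,e^{-s}.
\]
\end{lm}

{\it Proof:} The event is empty unless the type of $\bm y$ is $Q+O(\delta_n)$, so Lemma \ref{lm:types} applies. The word $\tilde{\bm X}$ is a uniform element of $T^n_{P_n}$ conditioned on having prefix $\bm z$. This prefix has probability $e^{-O(m)}$.

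Let $m_{xy}\ge1$ be the joint counts in the prefix. Given the table $k$, the probability of the prefix is at most
\[
\prod_{x,y}\Bigl(\frac{k_{xy}}{k_{\cdot y}-m}\Bigr)^{m_{xy}}\le e^{O(m)}\prod_{x,y}\frac{k_{xy}}n.
\]
By Bayes' rule and Lemma \ref{lm:types} a), only positive tables occur, and each has probability at most $e^{O(m)}n^{-d/2}e^{-\hI(k)}$. Apply Lemma \ref{lm:types} c) to each of the $N$ balls and each interval $[s+j,s+j+1)$, $j\ge0$. The total probability is at most
\[
e^{O(m)}N(n\delta_n)^{d-1}n^{-d/2}e^{-s}.
\]
The powers of $\log n$ are absorbed in $e^{O(m)}$. \done

\medskip
\noindent\underline{Random Coding:}
Set $\lambda:=\frac12\min_xP(x)$ and $\rho:=n^{-1/2}\log^{5/2}n$. Let $\mathcal U:=\cX\cup\{*\}$. For $1\le l\le L$ define a distribution $\pi_l$ on $\mathcal U\times\cX$ by
\[
\pi_l(*,x):=\lambda p_l(x),\qquad\pi_l(x,x):=P'(x)-\lambda p_l(x),
\]
with all other entries zero. Its $\cX$-marginal is $P'$. The entries of its $\mathcal U$-marginal $\mu_l$ are at least $\lambda/2$. If $(U,X)\sim\pi_l$ and $X$ is sent through a channel $V$, then $I(U;Y)$ equals
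\[
F_l(V):=I(P',V)-\lambda I(p_l,V)\ge0.
\]

Split the body into $L$ blocks of lengths $n_l\ge\lfloor n'/L\rfloor$. For block $l$ draw independent \emph{cloud centers} $\bm u_l(1),\dots,\bm u_l(K_l)$ from $\mu_l^{n_l}$, where
\[
K_l:=\lceil\exp\{n_l(F_l(W)+2\rho)\}\rceil.
\]
With constants $C_1,C_2$ to be chosen, put
\begin{align*}
t&:=A_n-C_1m,\\
\log M&:=t+\tfrac12\log n-\log N-C_2m.
\end{align*}
Given the centers, generate $M':=\lceil2M/\omega\rceil$ \emph{candidates} independently. In each block $l$, a candidate picks a uniform center index and replaces the stars of that center by independent letters with law $p_l$. Averaged over the centers, its body has law $(P')^{n'}$. Also,
\begin{equation}
M'e^{-t}\le n^{O(1)}.\label{eq:poly}
\end{equation}

\noindent\underline{Encoding and Decoding:}
A candidate is \emph{kept} if its body lies in $T$. The kept candidates, preceded by $\bm z$, are the codewords. The receiver applies the MMI rule to the whole words.

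\noindent\underline{Error Probability Analysis:}
Condition on candidate $1$ being kept and transmitted. By symmetry, let all its center indices be $1$. Call another kept candidate a \emph{rival} if its word $\bm x$ satisfies $\hI(\bm x;\bm Y)\ge t$.

\begin{lm}\label{lm:rival}
Except with negligible probability, every rival has all center indices different from $1$ and satisfies
\[
\hI(\bm x;\bm Y)<t+\log^2n,\qquad\Delta(V_{\bm Y|\bm x})\le\delta_n.
\]
\end{lm}

{\it Proof:} For $\bm u\in\mathcal U^{n_l}$ define
\[
G_l(\bm u):=\max_B\sum_{i\in\text{block }l}\log\frac{B(u_i|Y_i)}{\mu_l(u_i)},
\]
where $B$ ranges over channels from $\cY$ to $\mathcal U$. The maximum is attained at a conditional type. It equals $n_lD(\hat P_{UY}\|\mu_l\times\hat P_Y)$, where $\hat P_{UY}$ is the joint type on the block. If $\hat P_{UY}$ is within $O(n^{-1/2}\log n)$ of the $(U,Y)$-marginal of $\pi_l\times V$, continuity gives
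\begin{equation}
|G_l(\bm u)/n_l-F_l(V)|\le\rho.\label{eq:cont}
\end{equation}

\emph{1) The transmitted centers.} Before conditioning on candidate $1$ being kept, its triples $(u_i,x_i,Y_i)$ are independent, with law $\pi_l\times W$ in block $l$. Conditioning multiplies probabilities by at most $1/\omega$. By Hoeffding's inequality \cite{Ho} and (\ref{eq:cont}), except with negligible probability the type of $\bm Y$ is within $\rho$ of $Q$ and
\begin{equation}
e^{G_l(\bm u_l(1))}/K_l\le e^{-n_l\rho}\quad\text{for all }l.\label{eq:true}
\end{equation}

\emph{2) Candidates sharing a center.} Fix $\bm Y$ and the transmitted centers. We have
\[
\hI(\bm x;\bm Y)=\max_B\sum_{i=1}^n\log\frac{B(x_i|Y_i)}{P_n(x_i)}.
\]
Removing the prefix and replacing $P_n$ by $P'$ gives
\[
e^{\hI(\bm x;\bm Y)}\le e^{O(m)}\sum_B\prod_{i\in\text{body}}\frac{B(x_i|Y_i)}{P'(x_i)},
\]
where the sum is over at most $(n+1)^{ab}$ conditional types.

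Consider a candidate whose index is $1$ exactly in the blocks $l\in\Lambda$. Its letters are independent, with law $\pi_l(\cdot|u_i)$ in those blocks and law $P'$ elsewhere. Outside $\Lambda$, each factor above has mean $1$. In a block $l\in\Lambda$, its mean is
\[
\frac{\sum_x\pi_l(u_i|x)B(x|Y_i)}{\mu_l(u_i)}.
\]
The numerator is a channel from $\cY$ to $\mathcal U$. Hence the product has mean at most $\prod_{l\in\Lambda}e^{G_l(\bm u_l(1))}$.

By Markov's inequality and (\ref{eq:poly}), for $r\ge0$ the expected number of kept candidates with this $\Lambda$ and with $\hI\ge t+r$ is at most
\begin{equation}
n^{O(1)}e^{-r}\prod_{l\in\Lambda}\frac{e^{G_l(\bm u_l(1))}}{K_l}.\label{eq:share}
\end{equation}
Under (\ref{eq:true}), this is negligible for $\Lambda\ne\emptyset$ and $r=0$. It is also negligible for $\Lambda=\emptyset$ and $r=\log^2n$. This proves the first two assertions.

\emph{3) The other centers.} For $j\ne1$, the center $\bm u_l(j)$ is independent of $\bm Y$. Summing over conditional types gives $\E e^{G_l(\bm u_l(j))}\le(n+1)^{(a+1)b}$. By Markov's inequality and the union bound, except with negligible probability,
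\begin{equation}
G_l(\bm u_l(j))\le n_l(F_l(W)+3\rho)\quad\text{for all }l,\ j\ne1.\label{eq:other}
\end{equation}

\emph{4) The centers of a rival.} Now average over $\bm Y$ and the transmitted centers. The transmitted body is uniform on $T$, so the law of the output body is permutation invariant. A kept candidate with $\Lambda=\emptyset$, together with its centers, is independent of $\bm Y$, and its body is uniform on $T$.

Condition on the prefix output and on the joint type $P'\times V'$ of this body and the output body. These data determine whether the candidate is a rival. Given them, the pair of bodies is uniform on its joint type class. Given the bodies, the letters of the centers are independent with laws $\pi_l(u|x_i)$.

Apply Hoeffding's inequality twice, first for sampling without replacement \cite[Section 6]{Ho} and then for the independent center letters. With negligible conditional failure probability, uniformly in $V'$, each center of the candidate satisfies (\ref{eq:cont}) with $V=V'$. By (\ref{eq:share}), the expected number of rivals with $\Lambda=\emptyset$ is $n^{O(1)}$. So all of them satisfy (\ref{eq:cont}), except with negligible probability.

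Together with (\ref{eq:other}), this shows that every rival has
\begin{equation}
F_l(V')\le F_l(W)+4\rho\quad\text{for all }l.\label{eq:wall}
\end{equation}
Its full conditional type $V=V_{\bm Y|\bm x}$ is $V'+O(m/n)$. Since $P_nV$ is the type of $\bm Y$, we have $\|PV-Q\|=O(\rho)$. Since $t\le\hI<t+\log^2n$, we have $I(P,V)=I_0+O(\rho)$. Now (\ref{eq:wall}) gives
\[
I(p_l,W)-I(p_l,V)\le O(\rho).
\]
Thus $\Delta(V)=O(\rho)$, which is below $\delta_n$ for large $n$. \done

\medskip
{\it Proof of Proposition \ref{pro:ach}:}
Let $\bm X$ be the transmitted word. The data processing inequality for divergence gives
\[
\hI(\bm X;\bm Y)\ge\sum_{i=1}^n\log\frac{W(Y_i|X_i)}{(P_nW)(Y_i)},
\]
which is the inequality $J\le I$ of \cite{Oo}. For a suitable constant $C_0$ we therefore have
\[
\hI(\bm X;\bm Y)\ge S:=\sum_{i\in\text{body}}\imath(X_i,Y_i)-C_0m.
\]
The variable $S$ is independent of the prefix output. It has mean $nI_0+O(m)$ and variance $n\sigma^2+O(m)$. By the Berry--Esseen theorem, uniformly in $s$,
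\begin{equation}
\Pr\{S\le s\}=\Phi\Bigl(\frac{s-nI_0}{\sigma\sqrt n}\Bigr)+O\Bigl(\frac m{\sqrt n}\Bigr).\label{eq:BE}
\end{equation}

Fix $(\bm X,\bm Y)$ with $\bm Y\in\mathcal G$ and $S\ge t$. By Lemma \ref{lm:count}, the expected number of kept candidates with $\Lambda=\emptyset$, $\hI\ge S$ and $\Delta\le\delta_n$ is at most $M'\omega e^{O(m)}Nn^{-1/2}e^{-S}$. Choose $C_2$ so that this is at most $e^{t-S}$. The error probability $\ep'$ of candidate $1$, given that it is kept, then satisfies
\begin{align*}
\ep'&\stackrel{\rm(a)}\le\Pr\{S<t\}+\E[e^{t-S};S\ge t]\\
&\qquad+\Pr\{\bm Y\notin\mathcal G\}\Pr\{t\le S<t+\log^2n\}+o(1/n)\\
&\stackrel{\rm(b)}\le\Phi\Bigl(\Phi^{-1}(\ep)-\frac{C_1m}{\sigma\sqrt n}\Bigr)+O\Bigl(\frac m{\sqrt n}\Bigr)\\
&\stackrel{\rm(c)}\le\ep-2n^{-1/2}.
\end{align*}
Step (a) uses Lemma \ref{lm:rival}: when $S\ge t$, an error requires a rival with $\hI\ge S$. Step (b) uses (\ref{eq:G}) and (\ref{eq:BE}), the latter of which gives probability $O(m/\sqrt n)$ to each unit interval. The constant in (b) does not depend on $C_1$, so (c) holds for large $C_1$.

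It remains to select a code. Let $\mathsf M$ be the number of kept candidates, and let $\mathsf R$ be the sum of their error probabilities. Then
\[
\E\mathsf M=M'\omega\ge2M,\qquad\E\mathsf R=\ep'\E\mathsf M.
\]
Two candidates with no common center index are independent. Hence
\[
\frac{\mathrm{Var}\,\mathsf M}{(\E\mathsf M)^2}\le\frac1{2M}+\frac1{\omega^2}\sum_l\frac1{K_l},
\]
which is negligible. By the inequalities of Chebyshev and Markov, some realization has
\[
\mathsf M\ge(1-n^{-1/2})\E\mathsf M,\qquad
\mathsf R\le\frac{\ep'\E\mathsf M}{1-1/n}.
\]
For this realization, $\mathsf M\ge M$ and $\mathsf R\le\ep\mathsf M$. Repeated words have error probability one. Deleting all of them leaves at least $(1-\ep)M$ words, with average error probability at most $\ep$. All estimates were uniform in $\bm p$, and $m=O(\log\log n)$. \done

\medskip
{\it Proof of Proposition \ref{pro:rc}:}
Let $t:=A_n+C$ with $C$ constant. Except with negligible probability, the output type is within $n^{-1/4}$ of $Q$. Fix such an output $\bm y$.

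By the argument for Lemma \ref{lm:types} b), one of the $d$ partial derivatives of mutual information is nonzero at $P\times W$. Take a box centered at the coordinates $nP(x)W(y|x)$, with side $\beta n$ in that direction and side $\beta'n$ in the others. Choose the constant $\beta$ small, and then $\beta'$ much smaller.

In this box all table entries are $\Theta(n)$, and $\hI$ changes by $O(1)$ per lattice step. On each line in the chosen direction, the values of $\hI$ at the two ends lie on opposite sides of $t$. So each of these $\Theta(n^{d-1})$ lattice lines contains a table with $t<\hI\le t+O(1)$. By Lemma \ref{lm:types} a), an independent codeword satisfies
\[
\Pr\{\hI(\tilde{\bm X};\bm y)>t\}\ge c\,n^{d/2-1}e^{-t}
\]
for some $c>0$. Consequently, if the code size $M$ satisfies
\begin{equation}
\log M\ge t+\bigl(1-\tfrac d2\bigr)\log n+2\log\log n,\label{eq:big}
\end{equation}
then the error probability is at least $\Pr\{\hI(\bm X;\bm Y)\le t\}-o(1/n)$.

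To bound this probability, put
\[
S_0:=\sum_{i=1}^n\imath(X_i,Y_i),\qquad D_0:=nD(V_{\bm Y|\bm X}\|W|P_n).
\]
Then $S_0+D_0=\hI+nD(P_nV_{\bm Y|\bm X}\|Q)\ge\hI$. The event $D_0\ge\log^2n$ has negligible probability by the method of types.

The joint counts of $(\bm X,\bm Y)$ have $d':=a(b-1)$ free entries. Let $1\le r\le\log^2n+1$, and consider counts with $r-1\le D_0<r$. By Pinsker's inequality, they lie within $O(\sqrt{nr})$ of their mean. By Stirling's formula, each has probability $O(n^{-d'/2}e^{-r})$. The sum $S_0$ is a nonconstant affine function of the free entries, with fixed linear coefficients. Hence $O(r(nr)^{(d'-1)/2})$ of these counts satisfy $t-r<S_0\le t$. Summing over integers $r$ gives
\[
\Pr\{S_0\le t<S_0+D_0\}=O(n^{-1/2}),
\]
uniformly in $t$. Under (\ref{eq:big}), the error probability is thus at least $\Pr\{S_0\le t\}-O(n^{-1/2})$. By the Berry--Esseen theorem, this exceeds $\ep$ when $C$ is large. \done

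\medskip
For Proposition \ref{pro:cov} and Property \ref{pr:ex} b) we use Wilkie's theorem \cite{Wi} that the real field with exponentiation is o-minimal. We need the following consequences for definable sets and maps \cite[Chs.~3, 4]{vdD}.
\begin{itemize}
\item[(O1)] The fibers of a map have a uniformly bounded number of connected components.
\item[(O2)] A subset of $\mathbb R^k$ has dimension less than $k$ if and only if it has empty interior, and it is then Lebesgue null. The union of an $r$-parameter family of sets of dimension at most $j$ has dimension at most $r+j$.
\end{itemize}

{\it Proof of Proposition \ref{pro:cov}:}
Set $\theta:=\sqrt\delta$ and $\delta':=\delta\log(1/\delta)$. Let $\bm p$ consist of the distributions $p_x^\pm:=P\pm\theta(e_x-P)$, $x\in\cX$. With $D_x(V):=D(V_x\|Q)$, we have
\begin{equation}
I(p,V)=\sum_xp(x)D_x(V)-D(pV\|Q).\label{eq:gold}
\end{equation}
If $\Delta_{\bm p}(V)\le\delta$, this yields
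\[
I(p_x^\pm,V)=I_0\pm\theta(D_x(V)-I_0)+O(\delta).
\]
The same holds for $W$. Comparing them for both signs gives $|D_x(V)-D_x(W)|=O(\theta)$.

Let $\mathcal V$ be the $d$-dimensional polytope of channels with $PV=Q$, and let $V^0$ have all rows equal to $Q$. For a large constant $C$, let $E$ be the set of $V\in\mathcal V$ with
\[
|I(P,V)-I_0|\le C\delta',\quad\max_x|D_x(V)-D_x(W)|\le C\theta.
\]
Given $V$ with $\Delta_{\bm p}(V)\le\delta$, subtract $PV-Q$ from each row. Then mix the result with $V^0$, giving $V^0$ weight $2\delta/\min_yQ(y)$. This produces a point of $\mathcal V$ within $O(\delta)$ of $V$, with all entries at least $\delta$. Its $\delta$-ball in the affine hull of $\mathcal V$ lies in $E$. A maximal $3\delta$-separated set of such points therefore gives
\[
N(\delta,\bm p)=O(\delta^{-d}\,\mathrm{vol}\,E).
\]
It suffices to prove $\mathrm{vol}\,E=O(\delta'\theta^{4g})$.

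Let $f$ be strongly convex on a compact convex subset of $\mathbb R^k$. Along rays from its minimizer we have $f'(r)\ge cr$. In polar coordinates, the set $\{s\le f\le s+h\}$ thus has volume $O(h)$ if $k\ge2$, and $O(\sqrt h)$ if $k=1$. The constants depend only on $c$, $k$ and the diameter.

\emph{Case $a,b\ge3$.} Use the first $a-1$ rows as coordinates. The constraints on $D_x$ confine each of the first $a-2$ rows to a set of volume $O(\theta)$. Given these rows, $I(P,V)$ is strongly convex in row $a-1$, which confines that row to volume $O(\delta')$. Hence $\mathrm{vol}\,E=O(\delta'\theta^{a-2})$.

\emph{Case $a\ge3$, $b=2$.} Each of the $a-1$ coordinates is confined to a set of length $O(\sqrt\theta)$. As in Lemma \ref{lm:types} b), at each positive point of $E$ some partial derivative of $I(P,V)$ is bounded away from zero. The corresponding part of $E$ meets each line in that direction in length $O(\delta')$. Hence $\mathrm{vol}\,E=O(\delta'\theta^{(a-2)/2})$.

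\emph{Case $a=2$, $b\ge3$.} Put $t_y:=P(1)V(y|1)/Q(y)\in[0,1]$. On $\mathcal V$, the sum $\sum_yQ(y)t_y$ is fixed. Up to additive constants,
\begin{align*}
P(1)D_1(V)&=\sum_yQ(y)t_y\log t_y,\\
P(2)D_2(V)&=\sum_yQ(y)(1-t_y)\log(1-t_y).
\end{align*}
The left sides add up to $I(P,V)$. Let $\zeta:=\sqrt\theta$.

For $y\ne y'$, the slab $\{|t_y-t_{y'}|\le\zeta\}$ in $\mathcal V$ is convex, contains $V^0$ and has volume $O(\zeta)$. The function $I(P,\cdot)$ is convex and vanishes at $V^0$. So two points of $E$ on one ray from $V^0$ have radii in ratio $1+O(\delta')$. The slabs therefore contribute $O(\delta'\zeta)$ to $\mathrm{vol}\,E$.

Outside the slabs, fix the ordering of the $t_y$. Label the smallest, an intermediate and the largest value as $t_1<t_2<t_3$, and freeze the others. Since $I(P,V)\ge I_0/2$, the gap $t_3-t_1$ is bounded away from zero. Consider the map
\[
(t_1,t_2,t_3)\mapsto\sum_{i=1}^3Q(i)\bigl(t_i,\ t_i\log t_i,\ (1-t_i)\log(1-t_i)\bigr)
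\]
on $0<t_1<t_2<t_3<1$. Its Jacobian, divided by $Q(1)Q(2)Q(3)$, equals
\begin{align*}
&\int_{t_1}^{t_2}\!\!\int_{t_2}^{t_3}\frac{v-u}{uv(1-u)(1-v)}\,dv\,du\\
&\qquad\ge\tfrac12(t_2-t_1)(t_3-t_2)(t_3-t_1).
\end{align*}
This is positive, so the map is boundedly many-to-one by (O1). On the part of $E$ under consideration, the Jacobian is at least $c\zeta$. The first component of the map is linear and fixed, and the other two lie in a parallelogram of area $O(\theta\delta')$. Changing variables and integrating over the frozen coordinates gives volume $O(\theta\delta'/\zeta)$. In total, $\mathrm{vol}\,E=O(\delta'\sqrt\theta)$. \done

\medskip
{\it Proof of Theorem \ref{th:rigid}:}
For the list in Property \ref{pr:eq}, we have $N(\delta,\bm p)=O(1)$. Combine Proposition \ref{pro:ach}, the inequality $M_{\rm MMI}\le M_{\rm ML}$, and Theorem \ref{th:known} a). \done

{\it Proof of Theorem \ref{th:all}:}
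Use the list of Proposition \ref{pro:cov} with $\delta=\delta_n$ in Proposition \ref{pro:ach}. This is allowed because the latter is uniform in the list. Then compare with Proposition \ref{pro:rc}. \done

{\it Proof of Corollary \ref{co:low}:}
For small $w$ the matrix $W$ is invertible, so the capacity achieving $P$ is unique. As $w\to0$, we have $H(P)\ge I_0\to\log q$. Hence $\min_xP(x)\ge1/(2q)$ for small $w$, and Property \ref{pr:ex} a) gives rigidity. Apply Theorem \ref{th:rigid}, Theorem \ref{th:known} b) and Proposition \ref{pro:rc}. \done

\appendix

\subsection{A Quantitative Form of Rigidity}

{\it Proof of Property \ref{pr:eq}:}
Suppose that (\ref{eq:rigid}) holds. Condition (i) is immediate. For $Z$ as in (ii), we have $\Delta_{\bm p}(W+sZ)=O(s^2)$ as $s\downarrow0$. The distance from $W+sZ$ to $[W]$ is $s\|Z\|$ for small $s$, so $Z=0$.

Conversely, suppose that the pair is rigid. By (ii) and compactness of the unit sphere, there are a finite list and $c>0$ such that
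\[
\max\{\|PZ\|,\ |\dot I(P,Z)|,\ \max_l[-\dot I(p_l,Z)]\}\ge c\|Z\|
\]
for all $Z$ with zero row sums. Since $W$ is positive, Taylor's formula gives (\ref{eq:rigid}) near $W$. By symmetry, it also holds near every $W'\in[W]$ with $PW'=Q$.

Outside these open neighborhoods, (i) shows that each channel has $\Delta_{\bm p}>0$ for some list of length one. By compactness, adding finitely many distributions to our list bounds $\Delta_{\bm p}$ away from zero there. \done

\subsection{Two Classes of Rigid Pairs}

{\it Proof of Property \ref{pr:ex} a):}
Implied constants depend only on $a$, $K$ and $\alpha$. Let $\tau:=\alpha/2\le1/4$, and let $\bm p$ consist of
\[
p_{xx'}:=(1-\tau)e_x+\tau e_{x'},\qquad x\ne x'.
\]
It suffices to prove (\ref{eq:rigid}) when $\Delta:=\Delta_{\bm p}(V)\le w$, since its left side is at most $1$.

For such $V$, the conditional entropy $H(X|Y)$ under $P\times V$ tends to zero uniformly as $w_0\to0$. For a square channel and a positive input law, this entropy vanishes only at permutation matrices. By compactness, we may permute the outputs of $V$ so that all off-diagonal entries of $V$ and $W$ are at most $\beta$, where $\beta\to0$ as $w_0\to0$. The permutation changes no mutual information.

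Put $\psi(v):=-v\log v$ and $r:=\|V-W\|$. For $x\ne y$ put
\[
z_{xy}:=\psi(V(y|x))-\psi(W(y|x)).
\]
Since $\psi'\ge\log(1/\beta)-1$ on $(0,\beta]$,
\begin{equation}
r=O(\|z\|/\log(1/\beta)).\label{eq:rz}
\end{equation}
The function $\psi$ is Lipschitz away from zero. From $I(P,V)=H(PV)-\sum_xP(x)H(V_x)$ we obtain
\begin{equation}
I_0-I(P,V)=\sum_{x\ne y}P(x)z_{xy}+O(r).\label{eq:zP}
\end{equation}

Under $p_{xx'}\times V$, the conditional entropy $H(X|Y)$ equals
\[
\sum_yh\bigl((1-\tau)V(y|x),\ \tau V(y|x')\bigr),
\]
where $h(u,v):=\psi(u)+\psi(v)-\psi(u+v)$. Compare each term with its value at $W$. The term $y=x'$ changes by $(1-\tau)z_{xx'}+O(r)$, and the term $y=x$ changes by $\tau z_{x'x}+O(r)$.

Every other term changes by $O(r)$. Indeed, its arguments $(u_0,v_0)$ at $W$ have ratio bounded above and below. For all $u,v\ge0$ we then have
\[
|h(u,v)-h(u_0,v_0)|=O(|u-u_0|+|v-v_0|).
\]
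To see this, scale to $u_0+v_0=1$ by homogeneity. Use smoothness near $(u_0,v_0)$ and the bound $0\le h(u,v)\le(u+v)\log2$ elsewhere.

Since $I(p_{xx'},W)-I(p_{xx'},V)\le\Delta$, it follows that
\[
\ell_{xx'}:=(1-\tau)z_{xx'}+\tau z_{x'x}\le\Delta+O(r).
\]
The sum in (\ref{eq:zP}) equals $\sum_{x\ne y}c_{xy}\ell_{xy}$, where
\[
c_{xy}:=\frac{(1-\tau)P(x)-\tau P(y)}{1-2\tau}\ge\frac\alpha2.
\]
This sum is at least $-\Delta-O(r)$. Hence $|\ell_{xy}|=O(\Delta+r)$ for every pair, and so $\|z\|=O(\Delta+r)$. For small $\beta$, (\ref{eq:rz}) now gives $r=O(\Delta)$. \done

\medskip
{\it Proof of Property \ref{pr:ex} b):}
Since $a\ge b$, we may assume that $W$ has rank $b$. We show that a failure of rigidity puts all rows of $W$ in a set with empty interior, taken from a $(b-1)^2$-parameter family. Let $\bm1$ denote the all-ones column.

\emph{Failure of (i).} Let $V$ satisfy the hypotheses of (i). The nonnegative function $I(p,V)-I(p,W)$ vanishes at the interior point $P$, so its gradient vanishes there. By (\ref{eq:gold}),
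\[
D_x(V)=D_x(W),\qquad D(pV\|Q)\le D(pW\|Q)
\]
for all $x$ and $p$. If $uW=0$, then $u\bm1=0$, and taking $p=P+su$ shows that $uV=0$. Thus $V=WR$ for a $b\times b$ matrix $R$ with $R\bm1=\bm1$ and $QR=Q$. Such matrices form an affine space of dimension $(b-1)^2$.

Every row of $W$ lies in the set $E_R$ of positive distributions $v$ with
\[
vR\ge0,\qquad D(vR\|Q)=D(v\|Q).
\]
Suppose that $E_R$ has an interior point. Then
\[
\sum_y(vR)_y\log\frac{(vR)_y}{Q(y)}=\sum_yv_y\log\frac{v_y}{Q(y)}
\]
on an open cone in $\mathbb R^b$. The linear forms $(vR)_y$ are nonzero because $QR=Q$, so they are positive on this cone. Differentiating twice in $v_y$ gives the identity of rational functions
\[
\sum_{y'}\frac{R_{yy'}^2}{(vR)_{y'}}=\frac1{v_y}.
\]
Comparing poles, for each $y$ some form $(vR)_{y'}$ is a multiple of $v_y$. Since there are $b$ forms and $R\bm1=\bm1$, the matrix $R$ is a permutation, and $V\in[W]$. So if (i) fails, the rows of $W$ lie in some $E_R$ with empty interior.

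\emph{Failure of (ii).} Let $Z$ satisfy the hypotheses of (ii). Setting the gradient of $\dot I(\cdot,Z)$ at $P$ to zero gives
\[
\sum_yZ(y|x)\imath(x,y)=0\quad\text{for all }x.
\]
The second-order term at $P$ gives
\[
\sum_y\frac{(uZ)_y(uW)_y}{Q(y)}\le0\quad\text{whenever }u\bm1=0.
\]
Let $uW=0$. Choose $u'$ with $u'W=uZ$, so that $u'\bm1=0$. Applying the last inequality to $u'+su$ and letting $s\to\infty$ gives $uZ=0$. Thus $Z=WR$ with $R\bm1=0$ and $QR=0$. These matrices again have $(b-1)^2$ parameters.

Every row of $W$ lies in the set $E'_R$ of positive distributions $v$ with
\[
\sum_y(vR)_y\log\frac{v_y}{Q(y)}=0.
\]
If $E'_R$ has an interior point, the equation holds on the whole open simplex by analyticity. Letting $v$ approach the facet $v_y=0$ shows that $(vR)_y$ vanishes on that facet. Hence $R$ is diagonal, and $R\bm1=0$ gives $R=0$. So if (ii) fails, the rows of $W$ lie in some $E'_R$ with empty interior.

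\emph{Dimension count.} For fixed $P$, the variables $(Q,W_1,\dots,W_{a-1})$ are affine coordinates for $W$. Fix $Q$. The sets $E_R$ and $E'_R$ with empty interior form definable families of sets of dimension at most $b-2$. By (O2), the nonrigid tuples $(W_1,\dots,W_{a-1})$ lie in a definable set of dimension at most
\[
(b-1)^2+(a-1)(b-2)<(a-1)(b-1).
\]
This set is null, and Fubini's theorem finishes the proof. \done

\end{document}
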